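# A Short Proof of the Slow SDE Approximations for Local SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a manifold of minimizers, Local SGD with learning rate $\eta$ and synchronization period $H$ follows a diffusion known as the Slow SDE. Gu, Lyu, Arora, Zhang and Huang base their Quadratic Synchronization Rule (QSR) on a three-part theorem. The weak approximation error is $\tilde O(\eta^{1/4})$ for SGD, $\tilde O(\eta^{1/4})$ for $H=\beta/\eta$, and $O(\alpha^2)$ for $H=(\alpha/\eta)^2$. The first two parts come from a long moment analysis, and the third is built on top of them. This work proves all three by one short, self-contained argument under the same assumptions. We switch off the gradient noise one step at a time and apply Taylor's formula to each switch. The argument covers every $H\ge1$ and improves the first two bounds to $O(\eta^{1/2})$.

## 1 Introduction

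Local SGD saves communication by letting $K$ workers take $H$ stochastic gradient steps between averagings of their parameters. The choice of $H$ also affects which minimizer is found. Once the iterate is close to a manifold of minimizers, noise moves it along the manifold over $O(\eta^{-2})$ steps. Li et al. (2022) described this motion for SGD by a stochastic differential equation (SDE). Gu et al. (2023) found the equation for $H=\beta/\eta$ and proved error bounds for both equations. Gu et al. (2024) added the scaling $H=(\alpha/\eta)^2$ of QSR and collected the three bounds in their Theorem 3.1, which is the subject of this paper.

The existing proof has two layers. Gu et al. (2023) bound the distance from the iterate to the manifold, then compute the moments of its projected increments over groups of rounds. This takes several dozen lemmas and requires $H\eta=O(1)$. For QSR, Gu et al. (2024) apply the resulting distance and approximation theorems to each worker, then carry out a second moment computation for the average.

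**Our Contributions.** We replace both layers by two applications of one telescoping identity.

1. We prove the whole theorem, from any initial point attracted to the manifold. The proof needs no separate analysis of the approach to the manifold, no $\tilde O(\sqrt\eta)$ distance bound, and no recursion or third-moment computation for the iterates. All three drifts come from one use of the chain rule.
2. We use no lemma or theorem of the papers above. Beyond calculus and Itô's formula, the tools are Azuma's inequality and two textbook facts stated in Section 4.
3. We obtain one bound for all $H$. It gives $O(\eta^{1/2})$ in the first two parts, and $O(\alpha^2)$ in the third as soon as $\alpha=\Omega(\eta^{1/4})$.

## 2 Our Method: Switching Off the Noise

**Local SGD.** Let $\mathcal L(\theta)=\mathbb E_\xi[\ell(\theta;\xi)]$ for $\theta\in\mathbb R^d$, and let $B$ be the total batch size. A *state* is a tuple $Y=(y_1,\dots,y_K)$ of local parameters, with norm $\|Y\|=\max_k\|y_k\|_2$. We write $[x]=(x,\dots,x)$.

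Step $t$ takes $Y_t$ to $Y_t-\eta G_t$. Here $G_{k,t}$ is the average of $\nabla\ell(y_{k,t};\xi)$ over $B/K$ fresh independent samples. If $H$ divides $t+1$, all components are then replaced by their average. The result is $Y_{t+1}$. The global iterates $\theta^{(s)}$ are given by $Y_{sH}=[\theta^{(s)}]$. For $H=1$ this is SGD with batch size $B$.

**The noiseless continuation.** Let $\varphi_r$ be the time-$r$ map of the gradient flow $\dot x=-\nabla\mathcal L(x)$, acting on states componentwise. We regard a gradient step as the *noiseless step* $\varphi_\eta$ plus an error:
$$Y_t-\eta G_t=\varphi_\eta(Y_t)+e_t .$$

Suppose that step $t$ produces $Y$ before any averaging, and that all later steps are noiseless, with averaging on the usual schedule. Call the resulting state at time $j>t$ $S_{t,j}(Y)$. Workers that have been averaged once stay together, so this map is explicit. Let $t^*$ be the least multiple of $H$ greater than $t$, and put $r_t=\eta(t^*-t-1)$. Then
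$$S_{t,j}(Y)=\begin{cases}\varphi_{\eta(j-t-1)}(Y), & j<t^*,\\[2pt] \Big[\varphi_{\eta(j-t^*)}\Big(\frac1K\sum_{k}\varphi_{r_t}(y_k)\Big)\Big], & j\ge t^*.\end{cases}\tag{1}$$

**The telescoping identity.** Let $Y_0=[x]$ and $X_j=[\varphi_{\eta j}(x)]$. For every function $F$,
$$F(Y_j)-F(X_j)=\sum_{t=0}^{j-1}\Big\{(F\circ S_{t,j})\big(\varphi_\eta(Y_t)+e_t\big)-(F\circ S_{t,j})\big(\varphi_\eta(Y_t)\big)\Big\}.\tag{2}$$
Indeed, term $t$ compares the run whose first $t+1$ steps are noisy with the run whose first $t$ steps are noisy.

Identity (2) is a discrete form of the classical Alekseev–Gröbner formula (see Hairer et al., 1993). It is useful here because (1) contains at most two layers of flow maps, however many rounds separate $t$ from $j$.

## 3 Slow SDE Approximations

**Setup.** Let $\Sigma(\theta)=\mathrm{Cov}_\xi[\nabla\ell(\theta;\xi)]$. For a matrix $M$, write $\partial^2F[M]=\sum_{a,b}M_{ab}\,\partial_a\partial_bF$ and $\nabla^3\mathcal L[M]=\partial^2(\nabla\mathcal L)[M]$. The assumptions and definitions are those of Gu et al. (2024).

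**Assumption 3.1.** $\mathcal L$ and $\Sigma^{1/2}$ are $C^\infty$ on $\mathbb R^d$, and $\|\nabla\ell(\theta;\xi)\|_2$ is bounded uniformly in $\theta$ and $\xi$.

**Assumption 3.2.** $\Gamma$ is a compact $C^\infty$ submanifold of $\mathbb R^d$ of dimension $d-m$. It is the set of minimizers of $\mathcal L$ in some open neighborhood of $\Gamma$, and $\nabla^2\mathcal L$ has rank $m$ on $\Gamma$.

**Definition 3.1 (Gradient flow projection).** Let $\mathcal U$ be the set of $x$ for which $\varphi_r(x)$ converges to a point of $\Gamma$ as $r\to\infty$. Let $\Phi(x)$ be that point. Outside $\mathcal U$, set $\Phi$ equal to a fixed point $\theta_{\rm null}\notin\Gamma$.

Preliminary Lemma 4.1 below shows that $\Phi$ is smooth on $\mathcal U$. It also shows that at $\zeta\in\Gamma$, the Jacobian $\partial\Phi$ is the orthogonal projection onto the kernel of $A=\nabla^2\mathcal L(\zeta)$.

At such a point put $\Sigma_\parallel=\partial\Phi\,\Sigma\,\partial\Phi$ and $\Sigma_\Diamond=\Sigma-\Sigma_\parallel$. In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$, define for $0\le\beta<\infty$
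$$(\Psi_\beta)_{ij}=\psi\big(\beta(\lambda_i+\lambda_j)\big)\,\Sigma_{ij},\qquad \psi(z)=\frac{e^{-z}-1+z}{z},\quad\psi(0)=0 .$$
Thus $\Psi_0=0$, and we set $\Psi_\infty=\Sigma_\Diamond$. For $0<\beta<\infty$, integrating entry by entry gives
$$\Psi_\beta=\frac1\beta\int_0^\beta\big(\Sigma-e^{-rA}\Sigma e^{-rA}\big)\,\mathrm dr.\tag{3}$$
In the same basis, let $\widehat M_{ij}=M_{ij}/(\lambda_i+\lambda_j)$ if $\lambda_i+\lambda_j>0$, and $\widehat M_{ij}=0$ otherwise.

**Definition 3.2 (Slow SDE).** The Slow SDE with parameter $\beta\in[0,\infty]$ is the following equation on $\Gamma$:
$$\mathrm d\zeta=P_\zeta\Big(\tfrac1{\sqrt B}\Sigma_\parallel^{1/2}\,\mathrm dW_t-\tfrac1{2B}\nabla^3\mathcal L\big[\widehat\Sigma_\Diamond+(K-1)\widehat\Psi_\beta\big]\,\mathrm dt\Big).\tag{4}$$
Here $P_\zeta(\sigma\,\mathrm dW_t+b\,\mathrm dt)=\partial\Phi\,\sigma\,\mathrm dW_t+\big(\partial\Phi\,b+\frac12\partial^2\Phi[\sigma\sigma^\top]\big)\mathrm dt$.

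The cases $\beta=0$, $0<\beta<\infty$ and $\beta=\infty$ are exactly Definitions 3.1, 3.2 and 3.3 of Gu et al. (2024), for SGD, $H\sim\eta^{-1}$ and QSR respectively.

**Theorem 3.1 (Weak Approximations).** *Under Assumptions 3.1 and 3.2, fix $T>0$, $\beta\in[0,\infty]$, $\theta^{(0)}\in\mathcal U$ and a $C^4$ function $g$. Let $\zeta$ solve (4) with $\zeta(0)=\Phi(\theta^{(0)})$. For all $\eta>0$ and all integers $H\ge1$,*
$$\max_{0\le s\le T/(H\eta^2)}\big|\mathbb E\,g(\Phi(\theta^{(s)}))-\mathbb E\,g(\zeta(sH\eta^2))\big|=O\big(\sqrt\eta+H\eta^2+\delta\big),\tag{5}$$
*where $\delta=\max_\Gamma\|\Psi_{H\eta}-\Psi_\beta\|$ and the hidden constant does not depend on $\eta$ or $H$. In particular:*

1. *For SGD ($H=1$, $\beta=0$), the error is $O(\sqrt\eta)$.*
2. *For $H=\beta/\eta$ with $0<\beta<\infty$, the error is $O(\sqrt\eta)$.*
3. *For $H=(\alpha/\eta)^2$ and $\beta=\infty$, the error is $O(\alpha^2+\eta/\alpha^2)$. This is $O(\alpha^2)$ if $\alpha=\Omega(\eta^{1/4})$.*

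Gu et al. (2024) assume in part 3 that $\alpha=\Omega(\eta^\gamma)$ for every $\gamma>0$. Each part above therefore implies the corresponding part of their theorem.

## 4 Proof for Theorem 3.1

Hidden constants may depend on the loss and noise model and on $K,B,T,\beta,\theta^{(0)},g$. They never depend on $\eta$ or $H$. The left side of (5) is bounded, so we may assume that $\eta$ is small. A quantity is *negligible* if it is $O(\eta^p)$ for every $p$. We write $E^a$ for the closed $a$-neighborhood of a set $E$.

We use two standard facts.

- **(F1)** On a closed ball, every smooth $F$ satisfies $\|F\|_{C^j}\le C\|F\|_{C^0}^{1/2}\|F\|_{C^{2j}}^{1/2}$, where $C$ depends only on $j$ and the ball (Nirenberg, 1959).
- **(F2)** For an SDE on $\mathbb R^d$ with smooth compactly supported coefficients, the generator and the initial point determine the law. Its semigroup $\mathcal P_u$ maps $C^4_b$ to itself, with norm bounded uniformly for $u\le T$ (Stroock and Varadhan, 1979; Kunita, 1990).

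**Proof outline.** We cut the run into blocks of about $\eta^{-3/2}$ steps, or into single rounds if rounds are longer than that. Section 4.1 prepares the flow and the test functions. Section 4.2 applies (2) within a block, first to the state and then to a test function. Section 4.3 adds up the errors of the blocks.

### 4.1 The Gradient Flow and the Slow SDE

Smoothness of $\Phi$ goes back to Falconer (1983). We also need bounds on $\varphi_r$ that are uniform in $r$, so we include a proof.

**Preliminary Lemma 4.1.** *The set $\mathcal U$ is open and $\Phi$ is smooth on it. There is $\mu>0$ such that $\|\varphi_r-\Phi\|_{C^j(E)}\le C_{E,j}\,e^{-\mu r}$ for all compact $E\subset\mathcal U$ and all $j,r\ge0$. Moreover, $\Gamma$ has a compact neighborhood $N\subset\mathcal U$ that contains $\theta^{(0)}$ and satisfies $\varphi_r(N)\subset N$ for all $r\ge0$.*

*Proof.* Normalize $\mathcal L=0$ on $\Gamma$. By Assumption 3.2 the Hessian is positive definite on the normal spaces of $\Gamma$. Hence $\mathcal L$, $\|\nabla\mathcal L\|^2$ and $\mathrm{dist}(\cdot,\Gamma)^2$ are comparable on a thin tube around $\Gamma$. A low sublevel set $N_0$ of $\mathcal L$ in this tube is a compact, forward invariant neighborhood of $\Gamma$. In it, $\frac{\mathrm d}{\mathrm dr}\mathcal L=-\|\nabla\mathcal L\|^2\le-c\mathcal L$ along the flow. So for some $\mu>0$,
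$$\|\nabla\mathcal L(\varphi_r(x))\|+\mathrm{dist}(\varphi_r(x),\Gamma)\le Ce^{-3\mu r}\tag{6}$$
on $N_0$, and $N_0\subset\mathcal U$.

Every point of $\mathcal U$ is the center of a closed ball that the flow carries into $N_0$ in finite time. Thus $\mathcal U$ is open, and (6) holds on that ball with a larger $C$. For $N$ we take the union of $N_0$ and the forward orbit of $\theta^{(0)}$.

Fix such a ball. Since $\nabla^2\mathcal L\succeq0$ on $\Gamma$, (6) gives $\nabla^2\mathcal L(\varphi_r(x))\succeq-Ce^{-3\mu r}I$. By Grönwall's inequality, every solution of $\dot w=-\nabla^2\mathcal L(\varphi_r(x))\,w+h(r)$ satisfies
$$\|w(r)\|\le C\Big(\|w(0)\|+\int_0^r\|h\|\Big).$$
Each $x$-derivative of $\varphi_r$ solves such an equation, where $h$ is a polynomial in derivatives of lower order with bounded coefficients. By induction, all derivatives of $\varphi_r$ grow at most polynomially in $r$. So do those of $\partial_r\varphi_r=-\nabla\mathcal L\circ\varphi_r$. Now (F1) and (6) give $\|\partial_r\varphi_r\|_{C^j}\le C_je^{-\mu r}$. Integrate from $r$ to $\infty$, and cover $E$ by finitely many balls. ∎

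At $\zeta\in\Gamma$ we have $\partial\varphi_r(\zeta)=e^{-rA}$. Letting $r\to\infty$ shows that $\partial\Phi(\zeta)$ is the orthogonal projection onto $\ker A$.

Fix $\varepsilon_0>0$ with $\Gamma^{\varepsilon_0}\subset N$ and $N^{\varepsilon_0}\subset\mathcal U$. Let $\Lambda\ge1$ bound $\|\partial\varphi_r\|$ on $N^{\varepsilon_0}$ for all $r\ge0$. Put
$$\varepsilon=\varepsilon_0/(2\Lambda),\qquad n_0=\lceil\eta^{-3/2}\rceil .$$
For small $\eta$ and $r\ge\eta n_0$ we have $\varphi_r(N)\subset\Gamma^\varepsilon$, and therefore
$$\varphi_r(N)^{\varepsilon}\subset N.\tag{7}$$

The next lemma expresses the Slow SDE through the operator
$$\mathcal A_\beta v(\zeta)=\tfrac1{2B}\,\partial^2v(\zeta)\big[\Sigma(\zeta)+(K-1)\Psi_\beta(\zeta)\big],\qquad\zeta\in\Gamma .$$

**Lemma 4.1.** *There are functions $v_u$, $0\le u\le T$, with $\|v_u\|_{C^4(\mathbb R^d)}=O(1)$, such that for $x\in N^\varepsilon$ and $0\le\tau\le T-u$,*
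$$v_u(x)=\mathbb E\big[g(\zeta(u))\mid\zeta(0)=\Phi(x)\big],\qquad v_{u+\tau}(x)=v_u(x)+\tau\mathcal A_\beta v_u(\Phi(x))+O(\tau^2).$$

*Proof.* Let $f\in C^3$ and $v=f\circ\Phi$. By the chain rule, the generator of $P_\zeta(\sigma\,\mathrm dW_t+b\,\mathrm dt)$ sends $f$ to $\langle\nabla v,b\rangle+\frac12\partial^2v[\sigma\sigma^\top]$ on $\Gamma$.

Since $v$ is constant along the flow, $\langle\nabla v,\nabla\mathcal L\rangle=0$ on $\mathcal U$. Differentiating this twice at $\zeta\in\Gamma$ gives, for $M=\Sigma_\Diamond+(K-1)\Psi_\beta$,
$$-\langle\nabla v,\nabla^3\mathcal L[\widehat M]\rangle=\partial^2v[A\widehat M+\widehat MA]=\partial^2v[M].$$
So the generator of (4) is
$$\mathcal Gf=\mathcal A_\beta(f\circ\Phi)\quad\text{on }\Gamma.\tag{8}$$
Its drift is $\mathcal A_\beta\Phi$, and its diffusion matrix is $\sigma_0\sigma_0^\top$ with $\sigma_0=B^{-1/2}\partial\Phi\,\Sigma^{1/2}$. Both $\mathcal A_\beta\Phi$ and $\sigma_0$ are smooth on $\Gamma$; for $0<\beta<\infty$ this uses (3). Extend them to smooth compactly supported coefficients on $\mathbb R^d$, keeping the name $\mathcal G$ for the generator.

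The extended diffusion does not leave $\Gamma$. Indeed, $q(x)=x-\Phi(x)$ satisfies $\partial q\,\sigma_0=0$ on $\Gamma$, and $\mathcal Gq=0$ on $\Gamma$ by (8). Hence near $\Gamma$,
$$\mathcal G\|q\|^2=2\langle q,\mathcal Gq\rangle+\|\partial q\,\sigma_0\|_F^2\le C\|q\|^2 .$$
Let $w$ be smooth, positive off $\Gamma$, equal to $\|q\|^2$ near $\Gamma$, and constant near infinity. Then $\mathcal Gw\le Cw$ everywhere. By Grönwall's inequality, $\mathbb Ew$ stays zero if the process starts on $\Gamma$.

By (F2), this diffusion has the law of (4). We may cut off $g$ away from $\Gamma$ so that $g\in C_b^4$. Put $v_u=\chi\cdot(\mathcal P_ug)\circ\Phi$, where $\chi\in C_c^\infty(\mathcal U)$ equals $1$ on $N^\varepsilon$. The $C^4$ bound follows from (F2). On $\Gamma$, two applications of Itô's formula give
$$v_{u+\tau}=\mathcal P_\tau v_u=v_u+\tau\mathcal Gv_u+O(\tau^2).$$
The claim follows from (8), because $v_u=v_u\circ\Phi$ on $N^\varepsilon$ for every $u$. ∎

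### 4.2 One Block of Local SGD

A *block* is a run of $n$ steps from $Y_0=[x]$ with $x\in N$, where $H$ divides $n$ and $\tau:=n\eta^2\le T$. We allow two kinds of block, each with a set $D$ of *safe* states.

- A *short* block has $n\le2n_0$. Here $D=\{Y:\|Y-[z]\|\le\varepsilon\text{ for some }z\in N\}$.
- A *long* block has $n=H>2n_0$. Here $D=(N^\varepsilon)^K$.

In both cases $X_j\in D$ for all $j$. Moreover,
$$\|S_{t,j}\|_{C^4(D^\varepsilon)}=O(1)\qquad\text{for }0\le t<j\le n.\tag{9}$$
To check (9), apply Preliminary Lemma 4.1 on $N^{\varepsilon_0}$ to each flow map in (1). The points $y_k$ lie in $N^{2\varepsilon}\subset N^{\varepsilon_0}$. In a long block the outer map is the identity. In a short block its argument is within $2\Lambda\varepsilon=\varepsilon_0$ of $\varphi_{r_t}(z)\in N$.

For $Y_t\in D$, expanding $\varphi_\eta$ in $\eta$ gives
$$e_{k,t}=-\eta\big(G_{k,t}-\nabla\mathcal L(y_{k,t})\big)-\tfrac{\eta^2}2(\nabla^2\mathcal L\,\nabla\mathcal L)(y_{k,t})+O(\eta^3).\tag{10}$$
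Given the past, the vectors $G_{k,t}-\nabla\mathcal L(y_{k,t})$ are bounded, centered and independent, with covariances $\frac KB\Sigma(y_{k,t})$. Both $\varphi_\eta(Y_t)$ and $\varphi_\eta(Y_t)+e_t$ are within $O(\eta)$ of $Y_t$, so (9) applies on a ball containing all three points.

The estimates below are uniform in $x\in N$.

**Lemma 4.2.** *In any block, the probability that $Y_t\notin D$ for some $t<n$ is negligible. For all $j\le n$,*
$$\|\mathbb E[Y_j-X_j]\|=O(\tau),\qquad\mathbb E\|Y_j-X_j\|^4=O(\tau^2).$$

*Proof.* Take $F=\mathrm{id}$ in (2). Let $Z_j$ be the sum on the right, with term $t$ multiplied by $\mathbf 1\{Y_t\in D\}$. Then $Z_j=Y_j-X_j$ whenever $Y_0,\dots,Y_{j-1}\in D$.

By (9) and (10), each term of $Z_j$ is $O(\eta)$ and has conditional mean $O(\eta^2)$. So $Z_j$ is $O(\tau)$ plus a sum of at most $n$ martingale differences of size $O(\eta)$. With Azuma's inequality in each coordinate, this gives
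$$\|\mathbb EZ_j\|=O(\tau),\qquad\mathbb P\big(\|Z_j\|>C\tau+a\big)\le Ce^{-ca^2/\tau}\quad(a>0).\tag{11}$$

In a short block, $\tau=O(\sqrt\eta)$. By a union bound, $\|Z_j\|\le\varepsilon$ for all $j\le n$, except with negligible probability. On this event, induction on $j$ gives $\|Y_j-X_j\|\le\varepsilon$ and $Y_j\in D$ for all $j\le n$.

In a long block, each worker runs plain SGD before time $n$. Apply the preceding paragraph to one worker, with batch size $B/K$ and period $1$. From any point of $N$, except with negligible probability, the worker stays in $N^\varepsilon$ for $n_0$ steps and is then back in $N$ by (7). Repeating this $\lceil n/n_0\rceil=O(\eta^{-1/2})$ times for each worker proves the first claim.

Thus $Y_j-X_j$ and $Z_j$ agree except with negligible probability, and both are always $O(n\eta)=O(1/\eta)$. Since $\tau\ge\eta^2$, the moment bounds follow from (11). ∎

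The second application of (2) produces the Slow SDE.

**Lemma 4.3.** *Let $\|v\|_{C^4(\mathbb R^d)}=O(1)$ and $v=v\circ\Phi$ on $N$. The end point $Y_n=[x']$ of a block satisfies*
$$\mathbb E\,v(x')=v(x)+\tau\mathcal A_{H\eta}v(\Phi(x))+O(\tau^2+\eta).$$

*Proof.* Take $j=n$ and $F(Y)=v(y_1)$ in (2). Since $v\circ\varphi_r=v$ on $N$, the left side is $v(x')-v(x)$.

The functions $f_t=F\circ S_{t,n}$ are bounded everywhere, so the event $Y_t\notin D$ contributes negligibly. On the event $Y_t\in D$, expand term $t$ to second order using (9) and (10). Its conditional mean is $\eta^2Q_t(Y_t)+O(\eta^3)$, where
$$Q_t(Y)=\frac12\sum_{k=1}^K\Big(\frac KB\,\partial^2_{y_k}f_t(Y)[\Sigma(y_k)]-\big\langle\nabla_{y_k}f_t(Y),(\nabla^2\mathcal L\,\nabla\mathcal L)(y_k)\big\rangle\Big).$$

By (9), $\|Q_t\|_{C^2(D^\varepsilon)}=O(1)$. Hence for $Y\in D$,
$$Q_t(Y)=Q_t(X_t)+\partial Q_t(X_t)(Y-X_t)+O(\|Y-X_t\|^2).$$
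This is Taylor's formula if $\|Y-X_t\|\le\varepsilon$, and it follows from boundedness otherwise.

Put $\zeta=\Phi(x)$. Use this expansion at $Y=Y_t$, together with Lemma 4.2. Use it also at $Y=[\zeta]$, where $\|[\zeta]-X_t\|=O(e^{-\mu\eta t})$. We obtain
$$\mathbb E\big[Q_t(Y_t)\mathbf 1\{Y_t\in D\}\big]=Q_t(X_t)+O(\tau)=Q_t([\zeta])+O(\tau+e^{-\mu\eta t}).$$
Since $n\eta^3=O(\eta)$ and $\eta^2\sum_te^{-\mu\eta t}=O(\eta)$, summing over $t$ gives
$$\mathbb E\,v(x')-v(x)=\eta^2\sum_{t<n}Q_t([\zeta])+O(\tau^2+\eta).\tag{12}$$

It remains to compute $Q_t([\zeta])$. Write $r=r_t$ and $J=\partial\varphi_r(\zeta)=e^{-rA}$. Near $[\zeta]$ the outer flow map in (1) does not change the value of $v$, so $f_t(Y)=v\big(\frac1K\sum_k\varphi_r(y_k)\big)$ there. As $\nabla\mathcal L(\zeta)=0$, the chain rule gives
$$2B\,Q_t([\zeta])=\partial^2v[J\Sigma J]+K\langle\nabla v,\partial^2\varphi_r[\Sigma]\rangle .$$
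Differentiating $v\circ\varphi_r=v$ twice gives $\langle\nabla v,\partial^2\varphi_r[\Sigma]\rangle=\partial^2v[\Sigma-J\Sigma J]$. Therefore
$$Q_t([\zeta])=\tfrac1{2B}\,\partial^2v(\zeta)\big[\Sigma+(K-1)(\Sigma-e^{-r_tA}\Sigma e^{-r_tA})\big].\tag{13}$$

In each round, $r_t$ takes the values $0,\eta,\dots,(H-1)\eta$ once each. So the average of $\Sigma-e^{-r_tA}\Sigma e^{-r_tA}$ over $t<n$ is a Riemann sum of mesh $\eta$ for (3) with parameter $H\eta$. The integrand is Lipschitz on $[0,\infty)$, uniformly in $\zeta$, because $A\succeq0$. The average of (13) is thus $\mathcal A_{H\eta}v(\zeta)+O(\eta)$. Substitute this in (12). ∎

### 4.3 Adding Up the Blocks

*Proof for Theorem 3.1.* The case $s=0$ is trivial, so fix $1\le s\le T/(H\eta^2)$. Cut the first $sH$ steps into $R$ consecutive pieces of $H\lceil n_0/H\rceil$ steps, the last possibly shorter. This length is $H$ if $H\ge n_0$, and it lies in $[n_0,2n_0)$ otherwise. So every piece is a block, provided that it starts in $N$.

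Let piece $i$ have $n_i$ steps, for $1\le i\le R$, and put $\tau_i=n_i\eta^2$. Then
$$\sum_i\tau_i\le T,\qquad\tau_i=O(\sqrt\eta+H\eta^2),\qquad R=O(\eta^{-1/2}).$$

Let $x_i$ be the global iterate after $i$ pieces. Let $\mathcal E_i$ be the event that $\|x_l-\varphi_{\eta n_l}(x_{l-1})\|\le\varepsilon$ for all $1\le l\le i$. By (7), $x_i\in N$ on $\mathcal E_i$ for $i<R$, and consequently $x_R\in N^\varepsilon$ on $\mathcal E_R$. Lemma 4.2 and Markov's inequality give
$$\mathbb P(\mathcal E_{i-1}\setminus\mathcal E_i)=O(\tau_i^2).\tag{14}$$

Put $u_i=\sum_{l>i}\tau_l$ and $a_i=\mathbb E[v_{u_i}(x_i)\mathbf 1_{\mathcal E_i}]$. Since $g\circ\Phi$ is bounded and equals $v_0$ on $N^\varepsilon$,
$$a_0=\mathbb E\,g(\zeta(sH\eta^2)),\qquad a_R=\mathbb E\,g(\Phi(\theta^{(s)}))+O\Big(\sum_i\tau_i^2\Big).$$
On $\mathcal E_{i-1}$, Lemmas 4.3 and 4.1 give
$$\mathbb E[v_{u_i}(x_i)\mid x_0,\dots,x_{i-1}]=v_{u_{i-1}}(x_{i-1})+O(\tau_i^2+\eta+\tau_i\delta).$$
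Together with (14), this yields $a_i-a_{i-1}=O(\tau_i^2+\eta+\tau_i\delta)$. Summing over $i$ proves (5).

For the three special cases, note that $0\le\psi(z)\le z$ and $0\le1-\psi(z)\le1/z$ for $z>0$. The nonzero eigenvalues of $A$ are bounded above and away from zero on $\Gamma$, by compactness and constant rank.

1. For SGD, $\delta=O(\eta)$ and $H\eta^2=\eta^2$.
2. For $H=\beta/\eta$, $\delta=0$ and $H\eta^2=\beta\eta$.
3. For QSR, $\delta=O(1/(H\eta))=O(\eta/\alpha^2)$ and $H\eta^2=\alpha^2$. Also $2\sqrt\eta\le\alpha^2+\eta/\alpha^2$. ∎

## 5 Discussions and Future Directions

Formula (13) explains why the three scalings belong to one theorem. The effect of a single noise term depends on the flow time $r$ that remains before the next averaging. At $r=0$ it acts as in SGD. As $r\to\infty$ it acts as under QSR. The equation for $H=\beta/\eta$ averages these effects over $0\le r\le\beta$.

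We worked with the QSR equation that appears in the theorem of Gu et al. (2024). By (8), its Itô drift is $\frac1{2B}\partial^2\Phi[\Sigma_\parallel+K\Sigma_\Diamond]$. Their appendix rewrites this drift as $\frac K{2B}\partial^2\Phi[\Sigma]$. The two differ by $\frac{K-1}{2B}\partial^2\Phi[\Sigma_\parallel]$, which need not vanish when $\Gamma$ is curved, and we do not use that rewriting.

The block length was chosen to keep the proof short, and we do not claim that the rate $\sqrt\eta$ is optimal. Like the original theorem, ours concerns a constant learning rate and plain SGD updates. We leave decaying learning rates and Local AdamW open.

## A Additional Related Works

**Limits on a manifold of minimizers.** Composing with $\Phi$ to remove the fast drift is the method of Katzenberger (1991). Li et al. (2022) brought it to SGD. They also computed $\partial^2\Phi$ by differentiating $\partial\Phi\,\nabla\mathcal L=0$, and the calculation leading to (8) is a version of theirs. Wang et al. (2023) and Shalova et al. (2024) apply Katzenberger's theorem to momentum and to noise injection. That theorem gives convergence without a rate.

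**Quantitative approximations.** The closest works are Gu et al. (2023, 2024), to whom the Slow SDEs for Local SGD are due. Gu et al. (2023) already group rounds into longer blocks, and Li et al. (2025) extend their moment method to adaptive optimizers. Adding local errors along the limiting semigroup, as in Section 4.3, is the standard method of weak error analysis (Talay and Tubaro, 1990; Li et al., 2019). Both papers of Gu et al. use it. Our proof departs from theirs in how the error of one block is obtained, namely through (1), (2) and (13).

**Classical tools.** In numerical analysis, identity (2) is also known as Lady Windermere's fan (Hairer et al., 1993). Hudde et al. (2018) give a version for SDEs. Upgrading exponential decay from $C^0$ to $C^j$ by interpolation, as in Preliminary Lemma 4.1, is a familiar step in the study of geometric flows (Hamilton, 1982).
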